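# Random access to orthogonal polynomials with piecewise exponential–Jacobi weights in polylogarithmic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rotations behind harmonic polynomial transforms on the sphere, disk and triangle need not be stored, because Jacobi weights supply them in closed form. We prove that on-the-fly generation is possible without closed forms. Let a weight on $[-1,1]$ be given, on each of finitely many intervals, as a Jacobi weight times the exponential of a polynomial times non-negative powers of moduli of polynomials. Assume that the data are rational and that the Jacobi exponents are bounded away from $-1$. Then any one recurrence coefficient, Gauss node, Gauss weight, transform matrix entry or Givens rotation of degree $n$ can be computed deterministically in a number of bit operations polynomial in $\log n$, the number of digits, and the length of the data. Exponents are written in binary, so the cost is also polylogarithmic in the order of the layer on annuli, spherical caps and trapezia. Nothing is assumed about the equilibrium measure. These results follow from the same bound for Toeplitz determinants whose symbol is the exponential of a real, continuous piecewise polynomial.

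*Keywords*: orthogonal polynomials, connection problem, Toeplitz determinants, equilibrium measure, bit complexity.

## 1 Introduction

Two-dimensional harmonic polynomial transforms are organized in layers. In Koornwinder's construction [16], the layer of order $m$ is a family of univariate orthogonal polynomials whose weight contains a factor raised to a power proportional to $m$. A transform of degree $n$ therefore depends on $\mathcal O(n^2)$ recurrence coefficients or Givens rotations. Slevinsky [23] proposed a dyadic skeletonization with the aim of making the pre-computation and storage smaller than the expansion itself. It requires that the rotations be generated when they are needed, which is possible for Jacobi weights because they are known explicitly [22, 23].

On annuli, spherical caps and trapezia [18, 24, 25], no such formulæ are known. The layers are built from one another by matrix factorizations [12, 15], and the cost of reaching one coefficient is polynomial in its degree and order. Methods whose cost is independent of the degree exist for Gauss–Legendre quadrature [3] and for associated Legendre functions [7]. For non-classical weights, the closest work is the numerical Riemann–Hilbert method of Olver and Trogdon [17, 27], extended to several intervals by Ballew and Trogdon [1]. Like the asymptotic theory on which it rests [10], it uses contours adapted to a known configuration of the equilibrium measure. We know of no complexity bound that is uniform over the weight and the precision. Such uniformity matters here, since the configuration changes with $m/n$: edges detach from the boundary, and intervals of the support appear, merge and vanish.

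In this work, we give a deterministic algorithm that computes any one of these quantities in polynomial time when the degree, the order and the parameters of the weight are written in binary. It applies to the piecewise exponential–Jacobi weights of Definition 4.1, whose Jacobi exponents $\alpha$ also enter the cost through $1/(1+\alpha)$. The central result, Theorem 3.1, computes an $n\times n$ Toeplitz determinant with symbol $e^{-V}$ to high relative accuracy in time polylogarithmic in $n$. Here $V$ is any real, continuous piecewise polynomial, and it may be as large as any power of $n$. Theorems 4.2, 4.3 and 5.1 derive Hankel determinants, recurrence coefficients, Gauss rules and rotations from it.

The proof combines two steps.

1. A crude approximation to the logarithm of the Christoffel function determines a larger weight with almost the same determinant. For that weight, the Hankel operator in the Geronimo–Case–Borodin–Okounkov identity has small numerical rank.
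2. The crude approximation is obtained by doubling the one for half the degree and the square root of the weight. Its error is reset at every level, so no equilibrium problem is ever solved.

We use several classical ideas: the variational identity for the equilibrium measure [9], the angle between past and future of Helson and Sarason [13], numerical steepest descent [14], and the evaluation of Fredholm determinants by quadrature [4]. The result is a complexity theorem. We have not optimized the polynomial, and we report no implementation.

## 2 Fundamentals

The integer $L$ bounds the length of the input and the number of bits requested, and it exceeds a large absolute constant. All implied constants are absolute, and costs are counted in bit operations.

A *potential* is a real, continuous, $2\pi$-periodic function that is a polynomial in $t/2\pi$ with rational coefficients on each of finitely many *pieces*, whose ends are rational multiples of $2\pi$. We take the pieces to have length at most one. The *size* of a potential is the number of bits in its breakpoints and dense coefficient lists. A potential of size at most $L$ has at most $L$ pieces of degree at most $L$, and its supremum and Lipschitz constant are at most $2^{\mathcal O(L)}$.

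We use two standard facts. First, elementary functions, roots of polynomials and determinants of explicit matrices are computable in polynomial time. Second, suppose that a function is analytic and bounded by $2^B$ on discs about the real points $t$ with $\operatorname{dist}(t,Z)\ge2^{-B}$, where $Z$ is finite and the radii are a fixed multiple of $\operatorname{dist}(t,Z)$. On the part of a bounded interval formed by these points, Chebyshev interpolation and Gauss quadrature attain the error $2^{-B}$ with $\mathcal O(B|Z|)$ subintervals and degree $\mathcal O(B)$. We call this approximation on a *graded mesh*. Including the ends of the subintervals among the nodes keeps the interpolant continuous, and nodes and values are always rounded to rationals.

A *cell* is an interval $J$ with midpoint $t_J$ and length $h$. Let $B_J$ denote the disc $|t-t_J|\le2h$.

**Lemma 2.1.** *Let $f$ be a polynomial of degree at most $d$, and let $0<\epsilon\le1$. Among non-overlapping cells of equal length, all but $\mathcal O(d^2/\epsilon)$ satisfy:*
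$$|f(t)-f(t_J)|\le\epsilon|f(t_J)|\quad\text{for }t\in B_J.$$

*Proof.* We may assume that $f\not\equiv0$. All but $\mathcal O(d^2/\epsilon)$ midpoints are at least $4dh/\epsilon$ from every zero. For these, factoring $f$ gives $|f(t)/f(t_J)-1|\le(1+\epsilon/2d)^d-1\le\epsilon$. ∎

### 2.1 Toeplitz determinants

Write $z=e^{it}$ on the unit circle, and let:
$$\|f\|_V^2=\frac1{2\pi}\int_0^{2\pi}|f(e^{it})|^2e^{-V(t)}\,dt.$$
Let $D_n(V)$ be the Gram determinant of $1,z,\ldots,z^{n-1}$, with $D_0=1$. This is the Toeplitz determinant with symbol $e^{-V}$. The reciprocal of the Christoffel function is:
$$K_n(z;V)=\max\{|f(z)|^2:\deg f<n,\ \|f\|_V=1\}.$$
Comparison of the norms gives:
$$\left|\log\frac{D_n(V)}{D_n(W)}\right|\le n\|V-W\|_\infty,\qquad\left|\log\frac{K_n(z;V)}{K_n(z;W)}\right|\le\|V-W\|_\infty,\tag{1}$$
and Heine's integral formula [26] gives:
$$K_n(z;V)=\frac{D_{n-1}(V-\log|e^{it}-z|^2)}{D_n(V)}.\tag{2}$$

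Subscripts on periodic functions denote Fourier coefficients, and $\tilde U$ is the conjugate function of $U$. Let $H^2$ be the Hardy space, and let $H^2_-$ be its orthogonal complement in $L^2$.

**Theorem 2.2** (Geronimo and Case [11], Borodin and Okounkov [5]; see [2] and [21, §6.2]). *Let $U$ be real, periodic and Lipschitz. Put $\theta(t)=nt-\tilde U(t)$ and $\Theta=e^{i\theta}$. Let $\mathcal H=(\Theta_{-j-k-1})_{j,k\ge0}$ be the matrix of multiplication by $\Theta$ on $H^2$ followed by projection onto $H^2_-$. Then:*
$$\log D_n(U)=-nU_0+\sum_{k\ge1}k|U_k|^2+\log\det(I-\mathcal H^*\mathcal H).\tag{3}$$

### 2.2 The equilibrium potential

Throughout this subsection, $V$ is a potential of size at most $L$, and $0<N\le2^L$.

**Theorem 2.3** (see Saff and Totik [20, Chapter I]). *Among positive measures of mass $N$ on the circle, a unique $\sigma$ minimizes:*
$$\iint\log\frac1{|e^{is}-e^{is'}|}\,d\sigma(s)\,d\sigma(s')+\int V\,d\sigma.$$
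*It has no atoms. For a constant $\ell$, the function:*
$$\Phi(z)=2\int\log|z-e^{is}|\,d\sigma(s)+\ell$$
*is continuous on $\mathbb C$ and satisfies $\Phi\le V$ on the circle, with equality on $\operatorname{supp}\sigma$.*

Multiplying both $N$ and $V$ by a positive number multiplies $\Phi$ by that number. If $u$ is subharmonic on $\mathbb C$ and $u\le2N\log|z|+\mathrm{const}$ near infinity, then the maximum principle off $\operatorname{supp}\sigma$ gives:
$$u\le V\text{ on the circle}\quad\Longrightarrow\quad u\le\Phi\text{ on }\mathbb C.\tag{4}$$

**Lemma 2.4.** *Let $n$ be an integer with $n-1\le N\le n$. There is a number $\delta=2^{-\mathcal O(L)}$, depending only on $L$, with the following properties.*

1. *$|\Phi|\le2^{\mathcal O(L)}$ on the closed unit disc, and $|\Phi(z)-\Phi(z_0)|\le1$ if $|z_0|=1$ and $|z-z_0|\le\delta$.*
2. *There is a polynomial $q$ of degree $n-1$, with $q(0)>0$ and all zeros of modulus $1/(1-\delta)$, such that $\log|q|^2=\Phi+\mathcal O(L)$ on the closed disc.*
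3. *$\log K_n(z;V)\le\Phi(z)+\mathcal O(L)$ on $\mathbb C$, and $\log K_n(z;V)=\Phi(z)+\mathcal O(L)$ on the closed disc.*

*Proof.* 1. Let $\Lambda=2^{\mathcal O(L)}$ bound $|V|$ and its Lipschitz constant. Applying Eq. (4) to $\Phi(e^{ih}z)-\Lambda|h|$ shows that $\Phi(e^{it})$ is $\Lambda$-Lipschitz. It equals $V$ somewhere, and $\Phi$ is harmonic in the disc, so $|\Phi|=\mathcal O(\Lambda)$ there. The Poisson integral gives $|\Phi(re^{it})-\Phi(e^{it})|=\mathcal O(\Lambda\sqrt{1-r})$ for $r\le1$. Outside the disc, $\Phi(z)=\Phi(1/\bar z)+2N\log|z|$. The claim follows for a suitable $\delta\le1/\Lambda$.

2. Choose $s_k$ with $\sigma([0,s_k])=k$ for $1\le k<n$. The distribution functions of $\sigma$ and of the counting measure of these points differ by at most one. For $|z|\le1-\delta$, the function $s\mapsto\log|z-e^{is}|$ has supremum norm and total variation $\mathcal O(L)$. Integration by parts therefore shows that:
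$$q(z)=e^{\ell/2}\prod_{k=1}^{n-1}\left(1-(1-\delta)ze^{-is_k}\right)$$
satisfies $\log|q(z)|^2=\Phi((1-\delta)z)+\mathcal O(L)$ for $|z|\le1$. By part 1 and the maximum principle, $|\Phi((1-\delta)z)-\Phi(z)|\le1$.

3. Since $\Phi\le V$, we have $\|q\|_V\le2^{\mathcal O(L)}$, and this gives the lower bound. For the upper bound, let $\deg f<n$, and let $|f|^2e^{-V}$ attain its maximum $M>0$ on the circle at $z_0$. Eq. (4) gives $|f|^2\le Me^\Phi$ on $\mathbb C$. Hence $|f(z)|^2\le e|f(z_0)|^2$ for $|z-z_0|\le\delta$. By Schwarz's lemma, $|f(z)|\ge|f(z_0)|/2$ for $|z-z_0|\le\delta/10$. Integrating over this arc gives $M=\mathcal O(\|f\|_V^2/\delta)$. ∎

The choice $N=n-1$ is allowed for both $n$ and $n-1$. Thus, for $2\le n\le2^L$ and $|z|\le1$:
$$\log K_{n-1}(z;V)=\log K_n(z;V)+\mathcal O(L).\tag{5}$$

For $\operatorname{Im}t>0$, we have $\Phi(e^{it})=\operatorname{Re}G(t)$, where:
$$G(t)=2\int\log(1-e^{i(t-s)})\,d\sigma(s)+\ell,\qquad G'=S+iN,\qquad S(t)=\int\cot\frac{t-s}2\,d\sigma(s).\tag{6}$$
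The last integral is defined for all non-real $t$, and $S(\bar t)=\overline{S(t)}$. A cell of length $h$ in a piece of $V$ is *interior* if it is at least $5h$ from both ends of the piece.

**Lemma 2.5** (compare [9]). *Let $V$ equal the polynomial $v$ on a piece, and let $J$ be an interior cell of that piece with $h\ge\delta$. Then $R=(S-v')^2$ extends analytically to $|t-t_J|\le4h$, where it is bounded by $2^{\mathcal O(L)}$.*

*Proof.* Push $\sigma$ forward by $s\mapsto s+\epsilon\xi(s)$, where $\xi$ is real, smooth and periodic. The energy is differentiable at $\epsilon=0$, because $V$ is Lipschitz and its breakpoints carry no mass. Minimality gives:
$$\frac12\iint(\xi(s)-\xi(s'))\cot\frac{s-s'}2\,d\sigma(s)\,d\sigma(s')=\int V'\xi\,d\sigma.$$
By linearity, we may take $\xi(s)=\cot\frac{t-s}2$ with $t$ non-real. The integrand on the left then equals $\xi(s)\xi(s')+1$, so the left side is $(S^2+N^2)/2$. Therefore:
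$$R(t)=v'(t)^2-N^2+2\int\left(V'(s)-v'(t)\right)\cot\frac{t-s}2\,d\sigma(s).$$
For $s$ in the piece, the singularity at $t=s$ is removable. Every other $s$ is at least $\delta$ from the disc. In both cases the integrand is analytic in $t$ and bounded by $2^{\mathcal O(L)}$. ∎

## 3 Conquering Toeplitz determinants

**Theorem 3.1.** *Given a potential $V$ of size at most $L$ and an integer $1\le n\le2^L$, a deterministic algorithm computes $\log D_n(V)$ with absolute error at most $2^{-L}$ in $L^{\mathcal O(1)}$ bit operations.*

The algorithm alternates between two procedures. The first turns rough values of $\Phi$ into an explicit approximation. The second turns such an approximation into accurate determinants.

### 3.1 Divide

**Proposition 3.2.** *Let $V$, $N$ and $\Phi$ be as in §2.2. Suppose that a subroutine returns an integer equal to $\Phi(z)+\mathcal O(L)$ for any $z\in\mathbb Q+i\mathbb Q$ with $|z|<1$. With $L^{\mathcal O(1)}$ calls at points of $\mathcal O(L)$ bits, and $L^{\mathcal O(1)}$ further operations, one can construct a potential $P$ such that:*
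$$\operatorname{size}(P)\le L^{C_1},\qquad|P(t)-\Phi(e^{it})|\le L^{C_1},$$
*where $C_1$ is an absolute constant.*

*Proof.* Work on one piece of $V$, and put $F=S-v'$, so that $R=F^2$.

*Sampling.* For $y=\operatorname{Im}t>0$:
$$G'(t)=\frac2{\pi y}\int_0^{2\pi}\operatorname{Re}G\left(t+\tfrac y2e^{i\phi}\right)e^{-i\phi}\,d\phi.\tag{7}$$
Since $|\operatorname{Re}G|\le2^{\mathcal O(L)}$ in the upper half-plane, the trapezoidal rule with $\mathcal O(L)$ points has error at most $1/y$. By Eq. (6) and conjugate symmetry, the subroutine thus yields $F(t)$ with error $\mathcal O(L)/|\operatorname{Im}t|$ whenever $|\operatorname{Im}t|\ge2^{-\mathcal O(L)}$.

Let $J$ be an interior cell with $h\ge\delta$. By Lemma 2.5, $R$ is within $1$ of a polynomial of degree $d=\mathcal O(L)$ on $B_J$. Consider the points:
$$t_k=t_J+2he^{i\pi(2k+1)/(2d)},\qquad0\le k<2d.$$
A polynomial of degree below $2d$ is bounded on $B_J$ by $2d$ times its maximum at these points, by the discrete Fourier transform. Hence, for every constant $a$:
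$$\max_{B_J}|R-a|\le2d\max_k|R(t_k)-a|+3d.\tag{8}$$
As $|\operatorname{Im}t_k|\ge2h/d$, we can compute numbers $F_k$ with $|F_k-F(t_k)|\le\gamma/h$, where $1\le\gamma=\mathcal O(L^2)$. Put $M=\max_k|F_k|$. We call $J$:

- *small* if $hM\le10^4d\gamma$;
- *flat* if it is not small and $|F_k^2-F_0^2|\le M^2/(20d)$ for every $k$.

If $J$ is not small, then:
$$M>10^4d,\qquad|R(t_k)-F_k^2|\le\frac{3M^2}{10^4d}.\tag{9}$$
Starting from the whole piece, bisect each cell until it has length at most $\delta$, or it is interior and either small or flat.

*The number of cells.* There are $\mathcal O(L)$ generations, each with $\mathcal O(1)$ cells that are not interior. Thus there are $\mathcal O(L)$ maximal interior cells. Fix one of length greater than $\delta$, and let $R_*$ be a polynomial of degree at most $d$ within $1$ of $R$ on its disc. This disc contains the discs of all its descendants.

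Apply Lemma 2.1 to $R_*$ with $\epsilon=1/(200d)$. If a descendant satisfies the conclusion and is not small, then Eq. (9) gives $|R_*(t_J)|\le2M^2$, and:
$$|F_k^2-F_0^2|\le2\left(\frac{3M^2}{10^4d}+1+\frac{2M^2}{200d}\right)\le\frac{M^2}{20d}.$$
It is therefore flat. So only $\mathcal O(d^3)$ descendants in each generation are bisected, and the total number of cells is $L^{\mathcal O(1)}$.

*Approximation.* We claim that on every final cell, $\Phi(e^{it})$ is within $L^{\mathcal O(1)}$ of a polynomial of degree $\mathcal O(L)$. If $h\le\delta$, a constant suffices by Lemma 2.4.

If $J$ is small, Eq. (8) gives $|F|\le L^{\mathcal O(1)}/h$ on the upper half of $B_J$. The horizontal derivative of $\operatorname{Re}(G-v)$ is $\operatorname{Re}F$. By continuity, $\Phi(e^{it})-v(t)$ varies by $L^{\mathcal O(1)}$ on $J$.

If $J$ is flat, Eqs. (8) and (9) give $|R-F_0^2|\le M^2/5$ on $B_J$, while $|F_0|^2\ge19M^2/20$. So $R$ has no zero in $B_J$. Its square root $F$ continues analytically from the upper half of $B_J$ to the whole disc, with bound $2^{\mathcal O(L)}$. Then $G$ continues too, and the real part of a Taylor polynomial of degree $\mathcal O(L)$ is within $1$ of $\Phi(e^{it})$ on $J$.

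Finally, on each cell interpolate the values returned at $(1-\delta)e^{it}$, where $t$ runs over $\mathcal O(L)$ Chebyshev points including the ends. These values are within $\mathcal O(L)$ of $\Phi(e^{it})$, and the Lebesgue constant is $\mathcal O(\log L)$. The interpolant is the required $P$. ∎

### 3.2 Conquer

**Proposition 3.3.** *Let $V$ and $P$ be given potentials of size at most $L$, and let $1\le n\le2^L$. If $|P(t)-\log K_n(e^{it};V)|\le L$ for all $t$, then $\log D_n(V)$ can be computed with error at most $2^{-L}$ in $L^{\mathcal O(1)}$ operations.*

*Proof.* Take $\Phi$ and $q$ from Lemma 2.4 with $N=n$. They are used only in the analysis.

*Step 1: raising the weight.* Let:
$$U=\min\{V,P+6L\}.$$
This function has Lipschitz constant $2^{\mathcal O(L)}$ and $\mathcal O(L^2)$ polynomial pieces, whose algebraic ends we can compute to any precision required. We have $e^{-V}\le e^{-U}\le e^{-V}+e^{-P-6L}$. If $\deg f<n$, then $|f|^2\le e^{P+L}\|f\|_V^2$ on the circle, so:
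$$\|f\|_V^2\le\|f\|_U^2\le(1+e^{-5L})\|f\|_V^2.$$
Thus $0\le\log D_n(U)-\log D_n(V)\le ne^{-5L}$, and it suffices to evaluate Eq. (3) for $U$. Moreover, $V\ge\Phi$ and $P=\Phi+\mathcal O(L)$, so $U=\Phi+\mathcal O(L)$. Hence, on the circle:
$$\kappa^{-1}|q|^2\le e^U\le\kappa|q|^2,\qquad\kappa=2^{\mathcal O(L)}.\tag{10}$$

*Step 2: the norm of $\mathcal H$.* The function $E=e^{(U+i\tilde U)/2}$ and its reciprocal are bounded and analytic in the disc, and $\Theta=z^n\bar E/E$. Write unit vectors $f\in H^2$ and $g\in H^2_-$ as $f=Ea$ and $g=\bar Eb$, with $a\in H^2$ and $b\in H^2_-$.

On the circle, $z^n|q|^2$ is a polynomial in $z$. So $z^na$ and $b$ are orthogonal for the weight $|q|^2$. With integrals taken against $dt/2\pi$, Eq. (10) gives:
$$\|\Theta f+g\|^2=\int e^U|z^na+b|^2\ge\kappa^{-1}\int|q|^2\left(|a|^2+|b|^2\right)\ge2\kappa^{-2}.$$
The left side is $2+2\operatorname{Re}\langle g,\Theta f\rangle$. As $f$ and $g$ are arbitrary:
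$$\|\mathcal H\|\le1-\kappa^{-2}.\tag{11}$$

*Step 3: the phase is almost increasing.* The function $U-\log|q|^2$ is $\mathcal O(L)$ and has Lipschitz constant $2^{\mathcal O(L)}$. Its conjugate is $\mathcal O(L^2)$, as one sees by splitting the conjugation integral at distance $2^{-\mathcal O(L)}$ from the singularity. The conjugate of $\log|q|^2$ is $2\arg q$. Also, $nt-2\arg q$ increases, since it is the argument of the finite Blaschke product $z^n\bar q/q$. Therefore:
$$\theta(t_2)\ge\theta(t_1)-\mathcal O(L^2)\quad\text{for }t_1<t_2.\tag{12}$$

*Step 4: one quadrature rule for every entry.* Given $\epsilon=2^{-\mathcal O(L)}$, we construct $r=L^{\mathcal O(1)}$ numbers $\zeta_\nu$ in the closed unit disc, and bounded coefficients $\omega_\nu$, such that:
$$\left|\Theta_{-k-1}-\sum_{\nu=1}^r\omega_\nu\zeta_\nu^k\right|\le\epsilon\quad\text{for all }k\ge0.\tag{13}$$
Recall that $\Theta_{-k-1}=\frac1{2\pi}\int_0^{2\pi}e^{i\theta(t)}e^{i(k+1)t}\,dt$. Let $\epsilon'=2^{-L}\epsilon$. Each of the $L^{\mathcal O(1)}$ approximations below changes this integral by $\mathcal O(\epsilon')$, uniformly in $k$.

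On a piece where $U$ equals a polynomial $u$:
$$\tilde U(t)=\frac1{2\pi}\int_0^{2\pi}(U(s)-u(t))\cot\frac{t-s}2\,ds.$$
As in Lemma 2.5, this is analytic and bounded by $2^{\mathcal O(L)}$ on discs centred in the piece that stay $\epsilon'/2$ away from its ends. It can be evaluated by quadrature on a graded mesh. Discard the $\epsilon'$-neighbourhoods of the breakpoints. On a graded mesh for what remains, replace $\theta$ by real polynomials $\vartheta$ of degree $\mathcal O(L)$, with error $\epsilon'$.

Bisect each interval of this mesh until Lemma 2.1 applies to $\vartheta'$ with tolerance $1/10$, discarding the exceptional cells once they are shorter than $\epsilon'$. This gives $L^{\mathcal O(1)}$ cells. For each there is a real $\lambda$ such that:
$$|\vartheta'(t)-\lambda|\le|\lambda|/10\quad\text{on }B_J.$$
If $\lambda<0$, then Eq. (12) forces $|\lambda|h=\mathcal O(L^2)$. We cut such a cell into $\mathcal O(L^2)$ equal parts, keeping the same $\lambda$. Now every cell has $\lambda h\ge-1$.

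Deform each cell $[a,b]$ into the other two sides of the isosceles right triangle above it. The left side is $t=a+se^{i\pi/4}$, where $0\le s\le h/\sqrt2$. For complex $s$ in the sector $|\arg s|\le\pi/8$, $|s|\le h$, we have $t\in B_J$, $\operatorname{Im}t\ge|s|\sin(\pi/8)$, and:
$$\operatorname{Im}\vartheta(t)\ge\lambda\operatorname{Im}t-|\lambda||s|/10\ge-2.$$
Hence $e^{i\vartheta(t)}e^{i(k+1)t}$ is analytic and bounded by $e^2$ in the sector, for every $k\ge0$. Gauss quadrature on a mesh graded towards $s=0$ has error $\mathcal O(\epsilon')$ with $\mathcal O(L^2)$ nodes that do not depend on $k$. The right side is symmetric. Taking $\zeta_\nu=e^{it_\nu}$ at all the nodes $t_\nu$ proves Eq. (13).

*Step 5: the determinant.* Conjugation is a contraction on $L^2$, so $\|\Theta'\|_2\le n+\|U'\|_2=2^{\mathcal O(L)}$. Thus $\|\mathcal H\|_{\rm HS}\le2^{\mathcal O(L)}$. Replacing $\mathcal H$ by its leading $M\times M$ section makes a squared Hilbert–Schmidt error of at most:
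$$\sum_{k>M}k|\Theta_{-k}|^2\le\|\Theta'\|_2^2/M.$$
Let $Z=(\zeta_\nu^j)\in\mathbb C^{M\times r}$, where $0\le j<M$. Put $\Omega=\operatorname{diag}(\omega_\nu)$ and $\hat{\mathcal H}=Z\Omega Z^\top$, extended by zeros. Eq. (13) gives:
$$\|\mathcal H-\hat{\mathcal H}\|_{\rm HS}\le\eta:=\|\Theta'\|_2M^{-1/2}+M\epsilon.$$
For any fixed $C$, we obtain $\eta\le2^{-CL}$ by first choosing a power of two $M=2^{\mathcal O(L)}$, and then choosing $\epsilon$. For large $C$, Eq. (11) gives $\|\hat{\mathcal H}\|\le1-\kappa^{-2}/2$. Differentiating $\log\det$ along the segment between the two operators, we find:
$$\left|\log\frac{\det(I-\mathcal H^*\mathcal H)}{\det(I-\hat{\mathcal H}^*\hat{\mathcal H})}\right|\le2\kappa^2\eta\left(2\|\mathcal H\|_{\rm HS}+\eta\right)\le2^{-2L}.$$

With $\Gamma=Z^*Z$, Sylvester's identity gives:
$$\det(I-\hat{\mathcal H}^*\hat{\mathcal H})=\det(I_r-\bar\Omega\,\Gamma\,\Omega\,\bar\Gamma).$$
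The entries of $\Gamma$ are geometric sums of length $M$, evaluated by repeated squaring. The $r\times r$ matrix has entries at most $2^{\mathcal O(L)}$ and determinant at least $(2\kappa^2)^{-r}$. So $L^{\mathcal O(1)}$ bits of working precision give the logarithm of its determinant.

The other terms of Eq. (3) are $-nU_0$ and:
$$\sum_{k\ge1}k|U_k|^2=-\frac1{4\pi}\int_0^{2\pi}U'\tilde U\,dt.$$
Both are computed by quadrature on the graded mesh of Step 4. ∎

### 3.3 The dyadic recursion

*Proof of Theorem 3.1.* Let $\Phi$ belong to $V$ and $N=n$. Choose $j_*=\mathcal O(L)$ such that $2^{-j_*}|\Phi|\le1$ on the circle. For $0\le j\le j_*$, put:
$$V^{(j)}=2^{-j}V,\qquad N_j=2^{-j}n,\qquad n_j=\lceil N_j\rceil.$$
The equilibrium potential of $V^{(j)}$ with mass $N_j$ is $\Phi^{(j)}=2^{-j}\Phi$. Enlarge $L$ polynomially so that it bounds the size of every $V^{(j)}$.

We construct potentials $P^{(j)}$ of size at most $L^{C_1}$ and within $L^{C_1}$ of $\Phi^{(j)}$ on the circle, starting with $P^{(j_*)}=0$. Given $P^{(j+1)}$, the potential $2P^{(j+1)}$ is within $2L^{C_1}$ of $\Phi^{(j)}$. By Lemma 2.4, it is within $2L^{C_1}+\mathcal O(L)$ of $\log K_{n_j}(\cdot\,;V^{(j)})$.

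Let $z$ be a point of $\mathcal O(L)$ bits in the open disc, so that $1-|z|\ge2^{-\mathcal O(L)}$. On a graded mesh, construct a potential $W$ within $2^{-L}$ of $V^{(j)}-\log|e^{it}-z|^2$. Then $W=V^{(j)}+\mathcal O(L)$. If $n_j\ge2$, Eqs. (1) and (5) show that $2P^{(j+1)}$ is also within $2L^{C_1}+\mathcal O(L)$ of $\log K_{n_j-1}(\cdot\,;W)$.

Proposition 3.3, with $L$ replaced by a fixed power of $L$, now computes $\log D_{n_j}(V^{(j)})$ and $\log D_{n_j-1}(W)$. The latter is zero if $n_j=1$. By Eqs. (1) and (2), their difference determines $\log K_{n_j}(z;V^{(j)})$ with error $\mathcal O(1)$. By Lemma 2.4, this number is $\Phi^{(j)}(z)+\mathcal O(L)$, where the constant does not depend on $C_1$ or on $j$. This is the subroutine required by Proposition 3.2, which returns $P^{(j)}$.

The bounds on the size and error are the same at every level, so the $j_*$ levels cost $L^{\mathcal O(1)}$ in total. A last application of Proposition 3.3, with $P^{(0)}$, gives $\log D_n(V)$. ∎

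## 4 Orthogonal polynomials on the real line

**Definition 4.1.** A *piecewise exponential–Jacobi weight* $w$ is supported on a non-empty finite union of non-overlapping intervals $[a,b]\subset[-1,1]$ with rational $a<b$. On each of them, it has the form:
$$w(x)=(b-x)^\alpha(x-a)^\beta e^{-v(x)}\prod_j|g_j(x)|^{\gamma_j}.$$
Here $v,g_j\in\mathbb Q[x]$ with $g_j\ne0$, and the exponents are rational with $\alpha,\beta>-1$ and $\gamma_j\ge0$. All data may depend on the interval. The *size* of $w$ is the number of bits in these data, with polynomials written densely, plus the sum of $1/(1+\alpha)+1/(1+\beta)$ over the intervals.

Let $\Delta_n(w)=\det(\int x^{j+k}w\,dx)_{j,k=0}^{n-1}$, with $\Delta_0=1$. Let $\pi_n$ be the monic orthogonal polynomials, let $h_n=\|\pi_n\|_w^2$, and let $p_n=p_n(x;w)=\pi_n/\sqrt{h_n}$. They satisfy:
$$xp_n=b_np_{n+1}+a_np_n+b_{n-1}p_{n-1},\qquad b_n=\sqrt{h_{n+1}/h_n}\le1,$$
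where $p_{-1}=0$. With $K_n(z;w)=\sum_{k<n}|p_k(z)|^2$, Heine's formulæ [26] give:
$$h_n=\frac{\Delta_{n+1}(w)}{\Delta_n(w)},\qquad\pi_n(2)=\frac{\Delta_n((2-x)w)}{\Delta_n(w)},\qquad K_n(z;w)=\frac{\Delta_{n-1}(|x-z|^2w)}{\Delta_n(w)}.\tag{14}$$
For $z\in\mathbb Q+i\mathbb Q$, all these weights satisfy Definition 4.1.

### 4.1 Hankel determinants

**Theorem 4.2.** *Given a piecewise exponential–Jacobi weight $w$ of size at most $L$ and an integer $1\le n\le2^L$, one can compute $\log\Delta_n(w)$ with error at most $2^{-L}$ in $L^{\mathcal O(1)}$ bit operations.*

*Proof.* We use the Nikolskii inequality for generalized polynomials [6, Appendix A4]. It states that if $g=\prod_j|x-z_j|^{r_j}$ with $z_j\in\mathbb C$ and $r_j>0$, then:
$$\max_{[-1,1]}g\le C\Big(2+\sum_jr_j\Big)^2\int_{-1}^1g\,dx.$$
On an interval $[a,b]$ of the weight, put $s(x)=(b-x)^{\min(\alpha,0)}(x-a)^{\min(\beta,0)}\ge1/4$. Let $\deg f<n$. Apply the inequality to $|f|^2we^v/s$ on subintervals of length $2^{-\mathcal O(L)}$ on which $v$ varies by at most one. This gives:
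$$|f(x)|^2w(x)\le2^{\mathcal O(L)}s(x)\|f\|_w^2.$$
There are two consequences. First, a set $A$ of measure $|A|\le1$ satisfies:
$$\int_A|f|^2w\,dx\le2^{\mathcal O(L)}|A|^{1/L}\|f\|_w^2.\tag{15}$$
Second, $w/s\ge\exp(-2^{\mathcal O(L)})$ on some interval of length $2^{-\mathcal O(L)}$. Chebyshev's bound on the growth of $f$ outside that interval gives:
$$|f(x)|^2\le\exp(2^{\mathcal O(L)})(1+x^2)^{n-1}\|f\|_w^2\quad\text{for }x\in\mathbb R.\tag{16}$$

Now put $x=\tan(t/2)$ and $V_*=-\log((1+x^2)^nw)$. Let $Z$ consist of the ends of the intervals and the real parts of the zeros of the $g_j$. Let $\eta=2^{-CL^2}$, with $C$ large. From each component of $\operatorname{supp}w\setminus Z$ longer than $4\eta$, trim between $\eta$ and $2\eta$ at each end, so that the new ends are rational in $t/2\pi$. Let $X$ be the union of the resulting closed intervals. By Eq. (15), the complement of $X$ carries at most the fraction $2^{-4L}$ of $\|f\|_w^2$.

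Set $V=V_*$ on $X$. Beyond each end of $X$, let $V$ rise linearly in $t$, over a length $2\pi\eta^2$, to a constant $T=2^{C'L}\ge\max_XV_*$. Set $V=T$ elsewhere, and let $w'=e^{-V}(1+x^2)^{-n}$ on $\mathbb R$.

On the ramps, $V_*$ varies by at most $2^{\mathcal O(L)}\eta$, so $w'\le2w$. By Eq. (16), the set where $V=T$ contributes at most $2^{-4L}\|f\|_w^2$ to $\|f\|_{w'}^2$ if $C'$ is large. Finally, replace $V$ by a potential within $2^{-4L}$ of it, using a graded mesh on $X$. This potential has size $L^{\mathcal O(1)}$, and the corresponding $w'$ satisfies:
$$\|f\|_{w'}^2=\left(1+\mathcal O(2^{-4L})\right)\|f\|_w^2\quad\text{for }\deg f<n.\tag{17}$$
Hence $\log\Delta_n(w')=\log\Delta_n(w)+\mathcal O(2^{-3L})$.

If $y=\tan(s/2)$, then $|e^{it}-e^{is}|^2=4(x-y)^2/((1+x^2)(1+y^2))$. Substitution in Heine's integral gives $\Delta_n(w')=\pi^n2^{-n(n-1)}D_n(V)$, and Theorem 3.1 applies. ∎

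The proof also yields a continuity estimate. Write $f(x)=(1-ix)^{n-1}\hat f(z)$, where $z=(1+ix)/(1-ix)$ and $\deg\hat f<n$. Then $\|f\|_{w'}^2=\pi\|\hat f\|_V^2$. By Eq. (17), $K_n(x;w)$ and $|1-ix|^{2n-2}K_n(z;V)$ agree up to a constant factor, also for complex $x$.

Parts 1 and 3 of Lemma 2.4 now show that $K_n(\cdot\,;w)$ is at most $2^{L^{\mathcal O(1)}}K_n(x;w)$ on a disc of radius $2^{-L^{\mathcal O(1)}}$ about any $x\in[-1,1]$. Let $\mathbf p=(p_0,\ldots,p_{n-1})$. On the disc of half that radius, Cauchy's estimate gives:
$$\|\mathbf p(x')-\mathbf p(x)\|_2\le2^{L^{\mathcal O(1)}}|x'-x|\,\|\mathbf p(x)\|_2.\tag{18}$$

### 4.2 Recurrence coefficients and Gauss rules

Let $x_1>\cdots>x_n$ be the zeros of $p_n$, and let $\lambda_j=1/K_n(x_j;w)$ be the Gauss weights. Synthesis and analysis are multiplication by the orthogonal matrix $(\sqrt{\lambda_j}\,p_k(x_j))$ and by its transpose.

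**Theorem 4.3.** *Let $w$ be a piecewise exponential–Jacobi weight of size at most $L$. Let $0\le k<n\le2^L$ and $1\le j\le n$. Each of the following can be computed in $L^{\mathcal O(1)}$ bit operations:*

1. *$a_k$, $x_j$ and $\sqrt{\lambda_j}\,p_k(x_j)$, with absolute error at most $2^{-L}$;*
2. *$b_k$, $h_k$ and $\lambda_j$, as floating-point numbers with relative error at most $2^{-L}$.*

*Proof.* We may raise the precision in Theorem 4.2 to any fixed power of $L$. Eq. (14) gives $h_k$ and $b_k$. It also gives:
$$a_k=2-\frac{\pi_{k+1}(2)}{\pi_k(2)}-b_{k-1}^2\frac{\pi_{k-1}(2)}{\pi_k(2)},$$
where the last term is absent for $k=0$. By interlacing, $1\le\pi_{k+1}(2)/\pi_k(2)\le3$, so absolute accuracy is retained.

Next, let $y=\operatorname{Im}z\ge2^{-L^{\mathcal O(1)}}$ and $1\le k\le n$. Interlacing gives $|\pi_{k-1}(z)/\pi_k(z)|\le1/y$. The Christoffel–Darboux formula then gives:
$$K_k(z;w)\le b_{k-1}|p_k(z)p_{k-1}(z)|/y\le|p_k(z)|^2/y^2.$$
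Thus the subtraction $|p_k|^2=K_{k+1}-K_k$ loses only $L^{\mathcal O(1)}$ bits, and we can compute $\log|p_k(z)|$. The formula in Eq. (7), with $\log p_k$ in place of $G$, gives $p_k'/p_k$ by the trapezoidal rule.

For $x\in[-1,1]$ and small $y$, integrate $p_k'/p_k$ on a graded mesh along the polygon through $2+iy$, $2+i$, $x+i$ and $x+iy$. The argument of $p_k$ at the first vertex lies in $[0,ky]$. With error $ky$ and a negligible quadrature error, we obtain $\log p_k(x+iy)$. For $k=n$, its imaginary part gives:
$$A(x)=\frac1\pi\sum_{l=1}^n\arg(x+iy-x_l),$$
where each argument lies in $(0,\pi)$.

Let $\epsilon=2^{-L^{\mathcal O(1)}}$ and $y=\epsilon/(2n)$. If $x_j\ge x+\epsilon$, then $A(x)>j-1/4$. If $x_j\le x-\epsilon$, then $A(x)<j-3/4$. Comparing the computed $A(x)$ with $j-1/2$ therefore certifies one of the inequalities $x_j>x-\epsilon$ and $x_j<x+\epsilon$. Bisection finds $\hat x=x_j+\mathcal O(\epsilon)$.

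Put $z=\hat x+iy$. For sufficiently small $\epsilon$ of the stated form, Eq. (18) shows that $1/K_n(z;w)$ and $p_k(z)/\sqrt{K_n(z;w)}$ approximate $\lambda_j$ and $\sqrt{\lambda_j}\,p_k(x_j)$ as required. ∎

## 5 Harmonic polynomials without closed forms

Let $w$ be a piecewise exponential–Jacobi weight. The following orthonormal families are instances of Koornwinder's construction [16]. In each, the weight of layer $m$ satisfies Definition 4.1, and its size grows only logarithmically with $|m|$. Theorem 4.3 therefore reaches any degree in any layer directly.

### 5.1 The annulus

For the measure $w(1-r^2)\,r\,dr\,d\theta$ in the plane, the polynomials are:
$$\frac{e^{im\theta}}{\sqrt\pi}\,r^{|m|}\,p_k\left(1-r^2;(1-x)^{|m|}w\right).$$
Indicator functions $w$ give the disk, annuli and unions of concentric annuli.

### 5.2 The spherical cap

For the measure $w(\cos\theta)\,d\Omega$ on the sphere, they are:
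$$\frac{e^{im\varphi}}{\sqrt{2\pi}}\,\sin^{|m|}\theta\;p_k\left(\cos\theta;(1-x^2)^{|m|}w\right).$$
Indicator functions give caps, bands and their unions.

### 5.3 The trapezium

Let $\tau\ge1$ be rational, and let $P_m$ be the Legendre polynomial. For the measure $w(x)\,dx\,dy$ on $0\le y\le\tau-x$, they are:
$$\sqrt{2m+1}\,(\tau-x)^m\,P_m\!\left(\frac{2y}{\tau-x}-1\right)p_k\left(x;(\tau-x)^{2m+1}w\right).$$

### 5.4 The connection problem

On the trapezium, the weights of neighbouring layers differ by the square of a linear factor. The same holds on the annulus in steps of two. On the cap, a step of two involves the factors $1-x$ and $1+x$, and the second reduces to the first by reflection.

Let $G_k$ be the rotation that acts on coordinates $k$ and $k+1$ by $\begin{pmatrix}c_k&s_k\\-s_k&c_k\end{pmatrix}$. The factorization below is classical [12, 15], and its Jacobi case is given explicitly in [23]. The new assertion is the cost.

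**Theorem 5.1.** *Let $w$ be a piecewise exponential–Jacobi weight, and let $\rho=\tau-x$ with rational $\tau\ge1$. The matrix $C\in\mathbb R^{(n+1)\times n}$ defined by:*
$$\rho(x)\,p_k(x;\rho^2w)=\sum_{l=0}^nC_{l,k}\,p_l(x;w),\qquad0\le k<n,$$
*equals $G_0\cdots G_{n-1}I_{(n+1)\times n}$, where:*
$$s_k=\sqrt{\frac{h_{k+1}(w)}{h_k(\rho^2w)}},\qquad c_k=\frac{\Delta_{k+1}(\rho w)}{\sqrt{\Delta_{k+1}(w)\,\Delta_{k+1}(\rho^2w)}}.$$
*If $w$ and $\tau$ have size at most $L$ and $k\le2^L$, then $s_k$ and $c_k$ can be computed with relative error at most $2^{-L}$ in $L^{\mathcal O(1)}$ bit operations.*

*Proof.* The matrix $C$ is upper Hessenberg and has orthonormal columns. Rotating its columns in turn to the coordinate vectors gives the product form, with $C_{k+1,k}=-s_k$. Comparison of leading coefficients gives $s_k$.

The leading minor of $C$ of order $k+1$ equals $c_k$. Indeed, $G_0,\ldots,G_{k-1}$ act within the first $k+1$ coordinates with determinant one, and the rotations after $G_k$ fix those coordinate vectors. On the other hand:
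$$C_{l,k}=\int p_l(x;w)\,p_k(x;\rho^2w)\,\rho w\,dx.$$
Passing from both polynomial families to monomials expresses the same minor as the stated ratio of determinants. The cost follows from Theorem 4.2. ∎

Table 1 compares this with the existing ways of obtaining one rotation.

**Table 1.** The cost of one rotation of degree $n$ in layer $m$.

| Method | Weights | Cost |
|---|---|---|
| Closed forms [22, 23] | Jacobi | $\mathcal O(1)$ arithmetic operations |
| Successive factorizations [12, 15] | Any, given the Jacobi matrix of layer zero | $\mathcal O(m(n+m))$ arithmetic operations |
| Theorem 5.1, relative error $\epsilon$ | Piecewise exponential–Jacobi | $(\text{size}+\log(nm/\epsilon))^{\mathcal O(1)}$ bit operations |

## 6 Discussion

For the weights of Definition 4.1, the rotations, recurrence coefficients and quadrature data of a harmonic polynomial transform can be generated independently and in any order, with polylogarithmic time and memory for each. Theorem 4.3 also supplies individual matrix entries, which is the access that the butterfly construction of Bremer, Chen and Yang [8] requires. We have bounded the cost of generating these data only, and have not addressed the cost of applying the transform. When a whole table is wanted, successive factorizations remain cheaper per entry.

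The determinant bounds have other consequences. The weight $e^{-\tau x}w$ describes the semi-infinite Toda flow, so for these initial weights any one entry of the solution at an integer time $\tau$ costs a polynomial in $\log\tau$ and the logarithm of its index. Gap probabilities of the unitary ensemble with weight $w$ are ratios of Hankel determinants. For rational intervals, they are computable to high relative accuracy however far into the tail they lie. By Gessel's identity [19], Theorem 3.1 with a piecewise polynomial approximation of $V=-2\lambda\cos t$ does the same for the Poissonized distribution of the longest increasing subsequence.

Positivity of the weight is used in Lemma 2.4 and in Steps 1 and 2 of Proposition 3.3, so complex symbols are not covered. Nor are discrete measures. The working precision in our proof is polynomial in $L$, and it remains open whether a variant is competitive in fixed precision.
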